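# A BFGS primal-dual algorithm converging r-superlinearly on strictly feasible convex problems with quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a primal-dual algorithm for convex minimization under nonlinear inequality constraints, possibly of second-order cone or semidefinite type. It uses first derivatives only, solves subproblems with linearized constraints, and keeps a single matrix, updated by a shifted and clipped BFGS formula. The data are assumed to have locally Lipschitz second derivatives. If the problem has a solution, a strictly feasible point, and quadratic growth, then the primal iterates converge to a solution from any starting point, with an error at most $(Ck^{-1/12}\log^3k)^k$ after $k$ iterations. This requires no strict complementarity, no uniqueness of the primal or dual solution, and no error bound for the optimality system. If the Lagrangian is strongly convex at some optimal multiplier and two curvature bounds are known, a similar rate holds without a constraint qualification, with explicit constants in which the number of constraints does not appear. Without quadratic growth, no deterministic method converges superlinearly on every problem.

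**Key words.** BFGS update, conic constraints, convex programming, degeneracy, primal-dual method, quadratic growth, superlinear convergence

**AMS subject classifications.** 90C22, 90C25, 90C53, 90C55

## 1. Introduction.

This paper deals with the smooth convex program

$$\begin{cases}\min f(x),\\ c(x)\ge0,\end{cases}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $y\ge0$ means that $y$ belongs to a given self-dual closed convex cone $\mathcal K$. The main example is $\mathcal K=\mathbb R^m_+$, but second-order and semidefinite cones are allowed. The function $f$ is convex, and $c$ is concave in the sense that $\lambda^\top c$ is concave for every $\lambda\ge0$. With the Lagrangian $\ell(x,\lambda)=f(x)-\lambda^\top c(x)$, the Karush–Kuhn–Tucker (KKT) conditions read

$$\nabla_x\ell(x,\lambda)=0,\qquad c(x)\ge0,\qquad\lambda\ge0,\qquad\lambda^\top c(x)=0.\tag{1.2}$$

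We write $S$ for the solution set of (1.1) and $\hat f$ for its optimal value.

Without constraints, the BFGS method converges globally and superlinearly on smooth strongly convex functions [16, 6], and explicit rates are known [19, 18]. Armand, Gilbert, and Jan-Jégou [3] asked how much of this theory survives the addition of inequality constraints. Their interior point algorithm approximates $\nabla^2_{xx}\ell$ by one BFGS matrix. For each fixed barrier parameter it converges superlinearly, however degenerate the constraints are (see also [4]). They left two questions open: whether superlinear convergence can be obtained for (1.1) itself, and whether strong convexity can be dispensed with, so that linear programs are covered. Explicit rates have recently been obtained with linear equality constraints by Jin and Yu [12], who name inequality constraints as a subject for future work.

Stabilized sequential quadratic programming deals with some forms of degeneracy [21, 10, 9]. In particular, Fernández [8] proved local superlinear convergence of a quasi-Newton version under the second-order sufficient condition. These results rest on a Lipschitz error bound for (1.2), and Newton-like methods for nonisolated solutions likewise assume an error bound for the system being solved [13]. With conic constraints, the Lipschitz bound can fail even when $f$ is strongly convex. An example is

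$$f(x)=x_2+\|x\|^2,\qquad c(x)=\begin{pmatrix}x_1&x_2\\x_2&x_2\end{pmatrix}\succeq0,\qquad\lambda_\epsilon=\begin{pmatrix}\epsilon^2&-\epsilon\\-\epsilon&1+2\epsilon\end{pmatrix}.$$

The pair $(0,\lambda_\epsilon)$ satisfies (1.2) up to $\epsilon^2$, yet $\lambda_\epsilon$ is at distance at least $\epsilon$ from the only multiplier, $\operatorname{diag}(0,1)$.

Two other approaches are close to ours. Anitescu [1] obtained local superlinear convergence to an isolated solution under quadratic growth and a constraint qualification. His method uses the Hessian of every constraint and solves quadratically constrained subproblems. Jiang and Mokhtari [11] obtained global superlinear rates for a quasi-Newton method on strongly monotone equations. Their assumption excludes (1.2), because $\ell$ is linear in $\lambda$.

We show that one matrix and linearized constraints are enough, with no regularity of the dual problem. The data are assumed to have locally Lipschitz second derivatives, which the algorithm never evaluates.

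- Suppose that (1.1) has a solution and a strictly feasible point, and that $f-\hat f$ grows like $\operatorname{dist}(\cdot,S)^2$ on bounded sets of feasible points. Then the error after $k$ iterations is at most $(Ck^{-1/12}\log^3k)^k$. No constant of the problem needs to be known. This is the main result (Theorem 5.6).
- Suppose that $\ell(\cdot,\hat\lambda)$ is strongly convex for some optimal multiplier $\hat\lambda$, and that its modulus and a bound on $\nabla^2_{xx}\ell$ are known. Then the error is at most $R\,(14(N/k)^{1/12})^k$, where $R$ is the initial primal-dual distance and $N$ is explicit (Theorem 4.2).
- The growth condition cannot be omitted from the first result, whatever deterministic method is used (Proposition 6.1).

We know of no earlier superlinear rate for a single-matrix quasi-Newton method under either set of assumptions. These results answer the two questions of [3] in the r-superlinear sense, but with a different algorithm. Its iterates need not be feasible, and each step solves a convex quadratic subproblem approximately, for instance by interior point iterations that require no new function values.

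The difficulty is that the matrix to be learned depends on the multiplier, whose convergence we cannot control. We show that it is enough to bound the sum of the *squared* dual steps. When the Lagrangian is strongly convex, such a bound follows by comparing the iterates with one optimal multiplier. Under quadratic growth alone, we compare them with the centroids of a shrinking family of sets of approximate multipliers. A volume argument shows that these centroids move little and that they detect the growth at all but a few iterations.

The algorithm combines several known devices. It is a proximal method of multipliers [17] with the extragradient correction of Solodov and Svaiter [20]. The search on the proximal parameter, the use of the last rejected point in the update, and the spectral bounds on the matrix follow [11]. The primal and dual step-sizes are rebalanced as in the accelerated method of Chambolle and Pock [7]. Shifted secant vectors appear in [14], and the matrix potential is that of Byrd and Nocedal [6]. Our use of centroids and volumes is related to the chasing of nested convex bodies [2].

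Section 2 states the algorithm, and section 3 proves its global convergence. Sections 4 and 5 establish the two rates. Section 6 contains the lower bound and some open questions.

## 2. The algorithm.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\nabla c(x)$ for the $n\times m$ transposed Jacobian. The letter $C$ denotes positive constants that do not depend on the iteration index and may change from line to line.

*Assumption* 2.1. (i) The function $f$ is convex, $c$ is concave, and both have locally Lipschitz second derivatives on $\mathbb R^n$. (ii) System (1.2) has a solution $\hat z=(\hat x,\hat\lambda)$.

We fix $\hat z$ throughout. By convexity, $(x,\hat\lambda)$ solves (1.2) for every $x\in S$. For $r\in\,]0,1]$, pairs $z=(x,\lambda)$ are measured by

$$\|z\|_r^2:=\|x\|^2/r^2+\|\lambda\|^2,$$

with inner product $\langle\cdot,\cdot\rangle_r$. The parameter $r$ will be the scale of the primal error.

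Let $z=(x,\lambda)$ with $\lambda\ge0$, a symmetric matrix $M\succeq0$, and $t>0$ be given. A *trial point* is a pair $\tilde z=(\tilde x,\tilde\lambda)$ that satisfies, with $d:=\tilde x-x$ and $\zeta:=\|\tilde z-z\|_r$,

$$\begin{cases}\nabla f(x)-\nabla c(x)\tilde\lambda+(M+tI)d=0,\\ s=c(x)+\nabla c(x)^\top d+tr^2(\tilde\lambda-\lambda),\\ s\ge0,\quad\tilde\lambda\ge0,\quad\tilde\lambda^\top s\le tr^2\zeta^2/8.\end{cases}\tag{2.1}$$

Trial points exist. Indeed, the strongly convex-concave function

$$\nabla f(x)^\top d+\tfrac12d^\top(M+tI)d-\tilde\lambda^\top(c(x)+\nabla c(x)^\top d)-\tfrac12tr^2\|\tilde\lambda-\lambda\|^2$$

has a saddle point on $\mathbb R^n\times\mathcal K$, which satisfies (2.1) with $\tilde\lambda^\top s=0$. When $\mathcal K=\mathbb R^m_+$, one may follow the central path $\tilde\lambda_is_i=\mu$ of this model and stop as soon as $m\mu\le tr^2\zeta^2/8$.

After evaluating the functions at $\tilde x$, we form the *corrected point*

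$$z^+:=\Big(x-\frac gt,\ \lambda-\frac w{tr^2}\Big),\qquad g:=\nabla_x\ell(\tilde x,\tilde\lambda),\qquad w:=c(\tilde x)-s.\tag{2.2}$$

By (2.1), it differs from $\tilde z$ only through the errors of the model:

$$z^+-\tilde z=-\Big(\frac vt,\ \frac u{tr^2}\Big),\qquad\begin{aligned}v&:=\nabla_x\ell(\tilde x,\tilde\lambda)-\nabla_x\ell(x,\tilde\lambda)-Md,\\ u&:=c(\tilde x)-c(x)-\nabla c(x)^\top d.\end{aligned}\tag{2.3}$$

Concavity and self-duality give $-u\ge0$, so the corrected multiplier lies in $\mathcal K$.

The matrix is updated from a pair $(\delta,\gamma)$ with $\gamma^\top\delta\ge0$ and a parameter $\Theta>0$. If $\delta=0$, it is left unchanged. Otherwise we set

$$B:=M+\Theta I,\qquad y:=\gamma+\Theta\delta,\qquad B':=B-\frac{B\delta\delta^\top B}{\delta^\top B\delta}+\frac{yy^\top}{y^\top\delta},\qquad M_+:=\Pi(B')-\Theta I,\tag{2.4}$$

where $\Pi$ replaces each eigenvalue by the nearest point of $[\Theta,2\Theta]$. Thus $0\preceq M_+\preceq\Theta I$. The formula remains meaningful when $\gamma=0$, as in linear programming.

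The algorithm starts from any $x_1$, any $\lambda_1\ge0$, any $\sigma_1,\Theta_1>0$, and any $M_1$ with $0\preceq M_1\preceq\Theta_1I$. We set $r_1=1$ and $t_0=\Theta_1$. With $j(k):=1+\lfloor\log_2k\rfloor$, the parameters follow one of two rules.

- The *fixed rule*: $\sigma_k=\sigma_1$ and $\Theta_k=\Theta_1$.
- The *dyadic rule*: $\sigma_k=\sigma_1/j(k)$ and $\Theta_k=j(k)^4\,\Theta_1$.

**ALGORITHM P** (for solving (1.1); iteration $k$).

0. The pair $z_k=(x_k,\lambda_k)$, the matrix $M_k$, and the numbers $r_k$, $t_{k-1}$ are given.
1. Search for the proximal parameter.
   - 1.0. Set $t=t_{k-1}/2$.
   - 1.1. Compute a trial point $\tilde z$ and its corrected point $z^+$, with $(z,M,r)=(z_k,M_k,r_k)$. Accept them if
   $$(1+2\sigma_k/t)\,\|z^+-\tilde z\|_{r_k}^2\le\zeta^2/2.\tag{2.5}$$
   - 1.2. If they are rejected, double $t$ and return to Step 1.1.
2. Set $t_k:=t$, $z_{k+1}:=z^+$, and $r_{k+1}:=r_k(1+\sigma_k/t_k)^{-1/2}$.
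3. Let $z_k'=(x_k',\lambda_k')$ be the last rejected trial point, or the accepted one if none was rejected. Obtain $M_{k+1}$ from (2.4) with $\Theta=\Theta_k$ and
$$\delta_k:=x_k'-x_k,\qquad\gamma_k:=\nabla_x\ell(x_k',\lambda_k')-\nabla_x\ell(x_k,\lambda_k').$$

The quantities attached to the accepted trial point are written $\tilde z_k$, $\zeta_k$, $s_k$, $g_k$, $w_k$. By (2.5) and (2.2),

$$\|z_{k+1}-z_k\|_{r_k}\le2\zeta_k,\quad\|g_k\|\le2t_kr_k\zeta_k,\quad\|w_k\|\le2t_kr_k^2\zeta_k,\quad\|x_{k+1}-\tilde x_k\|\le r_{k+1}\zeta_k.\tag{2.6}$$

The first $k$ iterations contain $k+\log_2(t_k/t_0)$ rejections. They therefore evaluate first derivatives at no more than $3k+\log_2(t_k/t_0)$ points.

**LEMMA 2.2.** *Under Assumption 2.1, Step 1 terminates and $\|z_k'-z_k\|_{r_k}\le3\zeta_k$.*

*Proof.* We drop the index $k$. Multiply the first equation of (2.1) by $d$ and the second by $\tilde\lambda-\lambda$, and add. Since $M\succeq0$ and $\lambda^\top s\ge0$,

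$$\tfrac78tr^2\zeta^2\le-d^\top\nabla_x\ell(x,\lambda)-(\tilde\lambda-\lambda)^\top c(x).$$

Hence $\zeta=O(1/t)$ as $t\to\infty$. Then $\|z^+-\tilde z\|_r=O(\zeta/t)$ by (2.3), so (2.5) holds for large $t$.

Suppose that $z'$ was rejected. Its parameter is $t'=t/2$, where $t$ is the accepted value. Let $s'$ be its slack, and put $h=\tilde z-z$, $h'=z'-z$, $\zeta'=\|h'\|_r$. The same computation, applied to the difference of the two systems (2.1), gives

$$r^2\langle t'h'-th,\ h'-h\rangle_r\le(\lambda'-\tilde\lambda)^\top(s'-s)\le r^2(t'\zeta'^2+t\zeta^2)/8.$$

Therefore $\frac78\zeta'^2-3\zeta\zeta'+\frac74\zeta^2\le0$, which forces $\zeta'\le3\zeta$. ∎

## 3. The global convergence of Algorithm P.

For $p\in\mathbb R^m$, define

$$G_k(p):=f(\tilde x_k)-\hat f-p^\top w_k,\qquad V_k(p):=\frac{\operatorname{dist}(x_k,S)^2}{r_k^2}+\|\lambda_k-p\|^2.$$

Since $c(\tilde x_k)=s_k+w_k$ with $s_k\ge0$,

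$$G_k(p)\ge\ell(\tilde x_k,p)-\hat f\quad\text{for all }p\ge0.\tag{3.1}$$

In particular, $G_k(\hat\lambda)\ge0$. It will matter in section 5 that the next lemma holds for every $p$, optimal or not.

**LEMMA 3.1.** *Under Assumption 2.1, for all $x^*\in S$ and $p\in\mathbb R^m$,*

$$\begin{aligned}&\|x_{k+1}-x^*\|^2+r_k^2\|\lambda_{k+1}-p\|^2+\tfrac14r_k^2\zeta_k^2+\frac2{t_k}\big(G_k(p)+\sigma_k\|x_{k+1}-\tilde x_k\|^2\big)\\&\qquad\le\|x_k-x^*\|^2+r_k^2\|\lambda_k-p\|^2\end{aligned}\tag{3.2}$$

*and*

$$V_{k+1}(p)+\tfrac14\zeta_k^2\le V_k(p)+\frac2{t_kr_k^2}\big(\sigma_k\operatorname{dist}(\tilde x_k,S)^2-G_k(p)\big).\tag{3.3}$$

*Proof.* We drop the index $k$ and put $z^*=(x^*,p)$. Convexity gives

$$\hat f\ge\ell(x^*,\tilde\lambda)\ge f(\tilde x)-\tilde\lambda^\top(s+w)+g^\top(x^*-\tilde x).$$

With (2.1) and (2.2), this yields

$$G(p)\le g^\top(\tilde x-x^*)+w^\top(\tilde\lambda-p)+\tilde\lambda^\top s\le tr^2\big(\langle z-z^+,\tilde z-z^*\rangle_r+\zeta^2/8\big).$$

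Inequality (3.2) follows from (2.5) and the identity

$$2\langle z-z^+,\tilde z-z^*\rangle_r=\|z-z^*\|_r^2-\|z^+-z^*\|_r^2+\|z^+-\tilde z\|_r^2-\zeta^2.$$

To obtain (3.3), take for $x^*$ the projection of $x$ on $S$ and use

$$2\|x^+-\tilde x\|^2\ge\operatorname{dist}(x^+,S)^2-2\operatorname{dist}(\tilde x,S)^2.$$

Then divide by $r^2$, recalling that $(1+\sigma_k/t_k)/r_k^2=1/r_{k+1}^2$. ∎

For $x^*\in S$, let $W_k(x^*):=\|x_k-x^*\|^2+r_k^2\|\lambda_k-\hat\lambda\|^2$. As $r_{k+1}\le r_k$, (3.2) implies

$$W_{k+1}(x^*)+\tfrac14r_k^2\zeta_k^2+2G_k(\hat\lambda)/t_k\le W_k(x^*)\qquad\text{and}\qquad\zeta_k^2\le4V_k(\hat\lambda).\tag{3.4}$$

Put $R:=\|z_1-\hat z\|$. Then $W_k(\hat x)\le R^2$ and $r_k\zeta_k\le2R$. By Lemma 2.2, the points $x_k$, $\tilde x_k$, $x_k'$ all lie in

$$X:=\{x:\|x-\hat x\|\le7R\}.$$

Let $L_c$ be such that $\|\sum_ip_i\nabla^2c_i(x)\|\le L_c\|p\|$ for $x\in X$ and $p\in\mathbb R^m$. We have $\gamma_k=H_k\delta_k$, and we measure the quality of $M_k$ by $e_k$, where

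$$H_k:=\int_0^1\nabla^2_{xx}\ell(x_k+\tau\delta_k,\lambda_k')\,d\tau\succeq0,\qquad e_k:=\frac{\|(H_k-M_k)\delta_k\|}{\|\delta_k\|}.$$

We set $e_k=0$ if $\delta_k=0$. Both matrices are positive semidefinite, so $e_k\le\max(\Theta_k,\|H_k\|)$.

The next lemma reduces the study of the rate to that of the numbers $b_k:=e_k^2+3L_c^2\zeta_k^2$.

**LEMMA 3.2.** *Under Assumption 2.1,*

$$t_k\le\max\big\{t_{k-1}/2,\ 4b_k^{1/2},\ 4(\sigma_kb_k)^{1/3}\big\}.\tag{3.5}$$

*If $\bar b_k$ denotes the mean of $b_1,\dots,b_k$, then*

$$r_{k+1}\le\left(\frac{t_0/k+8\bar b_k^{1/2}+8(\sigma_1\bar b_k)^{1/3}}{\sigma_k}\right)^{k/2}.\tag{3.6}$$

*Proof.* If no point was rejected, $t_k=t_{k-1}/2$. Otherwise $z_k'$ was rejected with $t'=t_k/2$. Put $\zeta'=\|z_k'-z_k\|_{r_k}\le3\zeta_k$. The model errors at $z_k'$ satisfy $\|v\|\le e_kr_k\zeta'$ and $\|u\|\le L_cr_k^2\zeta'^2/2$. By (2.3), the squared norm in (2.5) is thus at most $b_k\zeta'^2/t'^2$. Rejection implies

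$$(1+2\sigma_k/t')\,b_k>t'^2/2.$$

Hence $t'^2<4b_k$ or $t'^3<8\sigma_kb_k$, which proves (3.5).

Bound the maximum in (3.5) by a sum, add over the iterations, and apply Jensen's inequality. This shows that the mean of $t_1,\dots,t_k$ is at most the numerator in (3.6). Since $r_{k+1}^2\le\prod_{i\le k}(t_i/\sigma_k)$, the arithmetic-geometric mean inequality gives (3.6). ∎

No growth condition is needed for convergence.

**THEOREM 3.3.** *Let Assumption 2.1 hold and let either rule be used. Then $\{x_k\}$ is bounded, its limit points are feasible, and one of them solves (1.1). If $c(x^\circ)\in\operatorname{int}\mathcal K$ for some $x^\circ$, then $\{x_k\}$ converges to a point $\bar x\in S$, and*

$$\|x_k-\bar x\|\le2r_kV_k(\hat\lambda)^{1/2}.\tag{3.7}$$

*Proof.* The quantities $\zeta_k$, $\|\lambda_k'\|$, and $\|H_k\|$ are at most $C/r_k$. By (3.5) and induction,

$$t_k\le C(\Theta_k+1/r_k)\le Cj(k)^4/r_k.$$

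Therefore $r_{k+1}^{-2}\ge r_k^{-2}+a_kr_k^{-1}$ with $a_k=1/(Cj(k)^5)\le1$, and so $r_{k+1}^{-1}\ge r_k^{-1}+a_k/3$. It follows that $r_k\le Cj(k)^5/k$. In turn, $\Theta_kr_k$ and $t_kr_k$ are bounded.

By (3.4), $r_k\zeta_k\to0$. Hence $\tilde x_k-x_k\to0$ and, by (2.6), $w_k\to0$. All limit points are thus feasible. Since $r_k\to0$, the series $\sum1/t_k$ diverges, and (3.4) gives $\liminf G_k(\hat\lambda)=0$. Some limit point $\bar x$ therefore lies in $S$.

Suppose now that $\mathcal K$ contains the ball of center $c(x^\circ)$ and radius $a>0$. Then $\tilde\lambda_k^\top c(x^\circ)\ge a\|\tilde\lambda_k\|$. The inequality $\ell(x^\circ,\tilde\lambda_k)\ge\ell(\tilde x_k,\tilde\lambda_k)+g_k^\top(x^\circ-\tilde x_k)$ gives

$$(a-\|w_k\|)\,\|\tilde\lambda_k\|\le C\big(1+t_kr_k\zeta_k+t_kr_k^2\zeta_k^2\big).$$

Multiplying by $r_k$ shows that $r_k\tilde\lambda_k\to0$, whence $r_k\lambda_k\to0$. The nonincreasing sequence $W_k(\bar x)$ then has a subsequence tending to zero, so $x_k\to\bar x$.

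Finally, let $x^*$ be the projection of $x_k$ on $S$. For all $i\ge k$ we have $\|x_i-x^*\|^2\le W_k(x^*)=r_k^2V_k(\hat\lambda)$, which gives (3.7). ∎

## 4. The r-superlinear convergence with a strongly convex Lagrangian.

The usual BFGS theory asks that the matrices $H_k$ approach their limit with summable errors. We have no such information. The following estimate uses only the lengths of the steps.

**LEMMA 4.1.** *Let Assumption 2.1 hold. Let $I$ be a finite set of consecutive indices on which $\Theta_k=\Theta$ is constant and $\|H_k\|\le\Theta$. Suppose that $\nabla^2_{xx}\ell$ is $L$-Lipschitz on $X\times U$, where $U$ is a ball containing $\lambda_k$ and $\lambda_k'$ for all $k\in I$. Then*

$$\sum_{k\in I}e_k^2\le6n\Theta^2+128\,n\Theta L\sum_{k\in I}\zeta_k.$$

*Proof.* Let $\mathcal S$ be the convex set of symmetric matrices with spectrum in $[\Theta,2\Theta]$. It contains $A_k:=H_k+\Theta I$ and $B_k:=M_k+\Theta I$. We use the potential of [6],

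$$\Psi(B,A):=\operatorname{tr}(A^{-1}B)-\log\det(A^{-1}B)-n.$$

For $A,B\in\mathcal S$, the eigenvalues of $A^{-1}B$ lie in $[\frac12,2]$, so $0\le\Psi\le n/3$. We examine the three changes that $\Psi$ undergoes in an iteration.

*The BFGS formula.* Suppose that $\delta_k\ne0$. Put

$$E=A_k^{-1/2}B_kA_k^{-1/2},\qquad\xi=A_k^{1/2}\delta_k/\|A_k^{1/2}\delta_k\|,\qquad q=\xi^\top E\xi\in[\tfrac12,2].$$

Since $y=A_k\delta_k$ in (2.4), the formula turns $E$ into $E-E\xi\xi^\top E/q+\xi\xi^\top$, whose determinant is $\det E/q$. The decrease of $\Psi(\cdot,A_k)$ is therefore

$$\frac{\|E\xi\|^2-q^2}q+(q-1-\log q)\ge\frac{\|E\xi\|^2-q^2+(q-1)^2}4=\frac{\|E\xi-\xi\|^2}4\ge\frac{e_k^2}{16\Theta^2}.$$

*The clipping.* Let $\beta$ be an eigenvalue of $B'$ with unit eigenvector $h$, and let $\bar\beta$ replace it. This decreases $\Psi(\cdot,A_k)$ by

$$(\beta-\bar\beta)\,h^\top A_k^{-1}h-\log(\beta/\bar\beta).$$

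We have $\frac1{2\Theta}\le h^\top A_k^{-1}h\le\frac1\Theta$. Whether $\beta>2\Theta$ or $\beta<\Theta$, the first term is thus at least $\beta/\bar\beta-1$. The decrease is nonnegative.

*The change of $A_k$.* On $\mathcal S\times\mathcal S$, the derivative of $\Psi$ with respect to $A$ in a direction $D$ is $\operatorname{tr}(DA^{-1}(A-B)A^{-1})$. Its absolute value is at most $n\|D\|/\Theta$. Moreover, by Lemma 2.2, (2.6), and $r_k\le1$,

$$\|H_k-\nabla^2_{xx}\ell(z_k)\|\le3L\zeta_k,\qquad\|z_{k+1}-z_k\|\le2\zeta_k.$$

When $k,k+1\in I$, replacing $A_k$ by $A_{k+1}$ thus increases $\Psi$ by at most $nL(5\zeta_k+3\zeta_{k+1})/\Theta$.

Adding these estimates gives $\sum e_k^2/(16\Theta^2)\le n/3+(8nL/\Theta)\sum\zeta_k$. ∎

The next theorem uses the only consequence of strong convexity that we need:

$$\ell(x,\hat\lambda)\ge\hat f+\sigma\|x-\hat x\|^2\quad\text{for all }x.\tag{4.1}$$

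**THEOREM 4.2.** *Let Assumption 2.1 and (4.1) hold with $\sigma>0$. Suppose that $\nabla^2_{xx}\ell$ is bounded by $\Theta$ and is $L$-Lipschitz on $X\times\{\lambda:\|\lambda-\hat\lambda\|\le7R\}$. Let the fixed rule be used with $\sigma_1=\sigma$ and $\Theta_1=\Theta$, and put*

$$\kappa:=\Theta/\sigma,\qquad N:=n\kappa^2+(n\kappa LR/\sigma)^2.$$

*Then, for all $k\ge1$,*

$$\|x_{k+1}-\hat x\|\le R\,\min\left\{\Big(1+\frac\sigma{4\Theta+16LR}\Big)^{-k/2},\ \Big(14\,(N/k)^{1/12}\Big)^k\right\}.$$

*Proof.* By (4.1), $S=\{\hat x\}$ and $\kappa\ge2$. We may take $L_c=L$. By (3.1) and (4.1), the last term of (3.3) is nonpositive for $p=\hat\lambda$. Hence

$$V_k(\hat\lambda)\le R^2,\qquad\sum_{k\ge1}\zeta_k^2\le4R^2.$$

In particular, $\|x_{k+1}-\hat x\|\le Rr_{k+1}$ and $\|\lambda_k'-\hat\lambda\|\le7R$. Thus $\|H_k\|\le\Theta$ and $b_k\le(\Theta+4LR)^2$. Inequality (3.5) gives $t_k\le4\Theta+16LR$, which proves the first bound.

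The second bound is trivial if $k<N$. Otherwise put $\omega=(N/k)^{1/2}\le1$. Since $\sum_{i\le k}\zeta_i\le2R\sqrt k$, Lemma 4.1 gives

$$\frac{\bar b_k}{\sigma^2}\le\frac{6n\kappa^2+12(LR/\sigma)^2}k+\frac{256\,n\kappa LR}{\sigma\sqrt k}\le6\omega^2+256\,\omega\le262\,\omega.$$

The fraction in (3.6) is then at most $\omega^2+8(262\omega)^{1/2}+8(262\omega)^{1/3}\le14^2\omega^{1/3}$. ∎

Neither $m$ nor any measure of the regularity of the constraints appears in this bound. The set of multipliers may even be unbounded.

## 5. The r-superlinear convergence under quadratic growth.

We now remove every assumption on the Lagrangian. Throughout this section, Assumptions 2.1 and 5.1 are in force and the dyadic rule is used.

*Assumption* 5.1. (i) There is a point $x^\circ$ with $c(x^\circ)\in\operatorname{int}\mathcal K$. (ii) For every bounded set there is $\alpha>0$ such that $f(x)-\hat f\ge\alpha\operatorname{dist}(x,S)^2$ at all feasible points $x$ of that set.

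Under (i), Assumption 2.1(ii) only says that $S$ is nonempty. Condition (ii) holds when $f$ is strongly convex. By Hoffman's lemma, it also holds for all solvable linear and convex quadratic programs.

We first extend the growth condition to infeasible points by an exact penalty. Write $\mathcal K_\rho:=\{\lambda\in\mathcal K:\|\lambda\|\le\rho\}$.

**LEMMA 5.2.** *There are $\bar\sigma>0$ and $\rho\ge\max(1,\|\hat\lambda\|)$ such that*

$$\bar\sigma\operatorname{dist}(x,S)^2\le\max_{\lambda\in\mathcal K_\rho}\ell(x,\lambda)-\hat f\quad\text{whenever }\operatorname{dist}(x,X)\le1.\tag{5.1}$$

*Proof.* Put $\nu=\operatorname{dist}(c(x),\mathcal K)$. By self-duality, the maximum in (5.1) equals $f(x)+\rho\nu$. Let $a$ be the radius of a ball centered at $c(x^\circ)$ and contained in $\mathcal K$. By concavity, the point

$$x^{\rm f}:=x+\frac\nu{\nu+a}(x^\circ-x)\tag{5.2}$$

is feasible. It stays in a bounded set, and both $\|x^{\rm f}-x\|$ and its square are at most $C\nu$. Hence

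$$\tfrac\alpha2\operatorname{dist}(x,S)^2\le\alpha\operatorname{dist}(x^{\rm f},S)^2+C\nu\le f(x^{\rm f})-\hat f+C\nu\le f(x)-\hat f+C\nu.$$

Take $\bar\sigma=\alpha/2$ and $\rho$ large enough. ∎

The maximizer in (5.1) depends on $x$, whereas (3.3) can be summed only if $p$ varies slowly. To reconcile the two, we use the limit $\bar x\in X$ given by Theorem 3.3 and the sets of approximate multipliers

$$\mathcal D(\epsilon):=\{\lambda\in\mathcal K_\rho:\ \|\nabla_x\ell(\bar x,\lambda)\|\le\epsilon,\ \lambda^\top c(\bar x)\le\epsilon^2\}.$$

They are compact and convex, contain $\hat\lambda$, and increase with $\epsilon$. If the primal error has size $\beta$, then $G_k$ is almost nonnegative on $\mathcal D(\epsilon)$ for $\epsilon\ll\beta$, and its maximum on $\mathcal D(\epsilon)$ detects the growth for $\epsilon\gg\beta$.

**LEMMA 5.3.** *There is a constant $C_1\ge1$ with the following property. If $\beta>0$, $\|\tilde x_k-\bar x\|\le\beta$, $\|w_k\|\le\beta^2$, and $0<\theta\le\min(1,1/\beta)$, then*

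$$\min_{\mathcal D(\theta\beta)}G_k\ge-2\theta\beta^2,\qquad\bar\sigma\operatorname{dist}(\tilde x_k,S)^2\le2\max_{\mathcal D(C_1\beta/\theta)}G_k+C_1\theta\beta^2.$$

*Proof.* Write $x=\tilde x_k$ and $G=G_k$. For $\lambda\in\mathcal D(\theta\beta)$, (3.1) and convexity give

$$G(\lambda)\ge-\lambda^\top c(\bar x)+\nabla_x\ell(\bar x,\lambda)^\top(x-\bar x)\ge-2\theta\beta^2.$$

The second inequality is clear if $G(\hat\lambda)\ge\bar\sigma\beta^2$. Otherwise $\|w_k\|\le\beta^2$ implies that $G\le C\beta^2$ on $\mathcal K_\rho$. For $\|h\|\le\theta\beta$ and $\lambda\in\mathcal K_\rho$, the Lipschitz continuity of $\nabla_x\ell$ gives

$$\ell(x+h,\lambda)\le\ell(x,\lambda)+\nabla_x\ell(\bar x,\lambda)^\top h+C\theta\beta^2.$$

The right-hand side is affine in $h$ and in $\lambda$ separately. Apply (5.1) at $x+h$, minimize over $h$, and exchange the minimum and the maximum. We obtain $\lambda\in\mathcal K_\rho$ such that

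$$0\le\bar\sigma\min_{\|h\|\le\theta\beta}\operatorname{dist}(x+h,S)^2\le\ell(x,\lambda)-\hat f-\theta\beta\|\nabla_x\ell(\bar x,\lambda)\|+C\theta\beta^2.\tag{5.3}$$

Since $\ell(x,\lambda)-\hat f\le G(\lambda)\le C\beta^2$, we get $\|\nabla_x\ell(\bar x,\lambda)\|\le C\beta/\theta$. Inequality (5.3) also gives $\hat f-\ell(x,\lambda)\le C\beta^2$, so that

$$\lambda^\top c(\bar x)=\hat f-\ell(\bar x,\lambda)\le\hat f-\ell(x,\lambda)+\beta\|\nabla_x\ell(\bar x,\lambda)\|+C\beta^2\le C\beta^2/\theta.$$

Thus $\lambda\in\mathcal D(C_1\beta/\theta)$ if $C_1$ is large enough. To conclude, use $\operatorname{dist}(x+h,S)^2\ge\frac12\operatorname{dist}(x,S)^2-\theta^2\beta^2$ and (3.1) in (5.3). ∎

The two halves of Lemma 5.3 concern different sets. They can be combined when these sets have comparable volumes. We use the classical fact [5, §34] that if $A\subset\mathbb R^m$ is a convex body with centroid $p$, then $p-(y-p)/m\in A$ for all $y\in A$.

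**LEMMA 5.4.** *Let $A\subset A'$ be convex bodies in $\mathbb R^m$, with centroids $p$ and $p'$.*

(i) *One has $\|p-p'\|\le\operatorname{diam}(A')\log(\operatorname{vol}A'/\operatorname{vol}A)$.*

(ii) *If $\operatorname{vol}A'\le2\operatorname{vol}A$ and $\phi$ is affine and nonnegative on $A$, then $\max_{A'}\phi\le4m(m+1)\,\phi(p)$.*

*Proof.* (i) Put $q=\operatorname{vol}A/\operatorname{vol}A'$. If $q=1$, the bodies coincide. Otherwise $p'=qp+(1-q)p''$, where $p''\in A'$ is the centroid of $A'\setminus A$. It remains to note that $1-q\le-\log q$.

(ii) By the fact just quoted, $0\le\phi\le h:=(m+1)\phi(p)$ on $A$. Suppose that $\phi(y)>4mh$ for some $y\in A'$. For $\tau\in\{0,\frac1{4m},\frac1{2m}\}$, consider the subset $(1-\tau)A+\tau y$ of $A'$. On it, $\phi$ takes values in $[\tau\phi(y),\tau\phi(y)+h]$, so the three subsets are disjoint. Since $(1-\tau)^m\ge1-m\tau$, their total volume is at least $\frac94\operatorname{vol}A$. This is a contradiction. ∎

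The next proposition replaces the bounds $V_k\le R^2$ and $\sum\zeta_k^2\le4R^2$ of section 4, at the cost of logarithmic factors.

**PROPOSITION 5.5.** *There is a constant $C$ such that, for all $T\ge1$,*

$$\max_{k\le T+1}V_k(\hat\lambda)+\sum_{k\le T}\zeta_k^2\le C\,j(T)^7.$$

*Proof.* Put $J=j(T)$ and $Y=1+\max_{k\le T+1}V_k(\hat\lambda)$. No constant below depends on $T$, and we may assume that $T$ is large. Fix $k_0$ such that $\sigma_k\le\bar\sigma/(8m(m+1))$ for $k\ge k_0$.

*Step 1: crude bounds.* Let $\|p\|\le\rho+1$. By (5.1) and (3.1),

$$\bar\sigma\operatorname{dist}(\tilde x_k,S)^2\le G_k(p)+(2\rho+1)\|w_k\|.$$

For $k\ge k_0$, (2.6) then bounds the last term of (3.3) by $4(2\rho+1)\zeta_k\le\zeta_k^2/8+C$. Hence

$$V_{k+1}(p)+\zeta_k^2/8\le V_k(p)+C.\tag{5.4}$$

Taking $p=\hat\lambda$ shows that $Y\le CT$. For $k\le T$, (3.4) and Lemma 2.2 bound $\zeta_k$, $\|\lambda_k'\|$, and $\|H_k\|$ by $C\sqrt Y$. By (3.5),

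$$t_k\le C(J^4+\sqrt Y)\le C\sqrt T.\tag{5.5}$$

Note that $t_kr_k^2=(t_k+\sigma_k)r_{k+1}^2$. By (2.6) and (3.7), there is thus a constant $C_2$ such that

$$\|\tilde x_k-\bar x\|\le\beta_k,\qquad\|w_k\|\le\beta_k^2,\qquad\text{where }\beta_k:=C_2\sqrt T\,r_{k+1}.$$

Set $\theta=T^{-3}$. Then $\theta\beta_k\le1$ and

$$\frac{\theta\beta_k^2}{t_kr_k^2}\le\frac C{T^2\sigma_k}\le\frac CT.\tag{5.6}$$

*Step 2: the comparison points.* Let $\mathbb B$ be the unit ball of $\mathbb R^m$. For $k_0\le k\le T$, define the convex bodies

$$A_k:=\mathcal D(\theta\beta_k)+\theta\mathbb B\ \subset\ A_k':=\mathcal D(C_1\beta_k/\theta)+\theta\mathbb B.$$

Let $p_k$ be the centroid of $A_k$, so that $\|p_k\|\le\rho+1$. Call $k$ *regular* if $\operatorname{vol}A_k'\le2\operatorname{vol}A_k$.

By the first half of Lemma 5.3 and $\|w_k\|\le\beta_k^2$, the affine function $G_k+3\theta\beta_k^2$ is nonnegative on $A_k$. If $k$ is regular, the second half and Lemma 5.4(ii) give

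$$\bar\sigma\operatorname{dist}(\tilde x_k,S)^2\le8m(m+1)\,G_k(p_k)+C\theta\beta_k^2.$$

With (3.3), (5.6), and the choice of $k_0$, this yields

$$V_{k+1}(p_k)+\zeta_k^2/8\le V_k(p_k)+C/T\quad\text{for regular }k.\tag{5.7}$$

*Step 3: the volume argument.* All the bodies above contain $\hat\lambda+\theta\mathbb B$ and lie in $(\rho+1)\mathbb B$. The logarithms of their volumes therefore lie in an interval of length $m\log((\rho+1)/\theta)\le CJ$. Since the $A_k$ are nested, Lemma 5.4(i) gives

$$\sum_{k=k_0}^{T-1}\|p_{k+1}-p_k\|\le CJ.\tag{5.8}$$

By (5.5), each of the first $T$ iterations decreases $\log r_k$ by at least $1/(CJ(J^4+\sqrt Y))$. Also, $\log(C_1/\theta^2)\le CJ$. Hence there is a positive integer $D\le CJ^2(J^4+\sqrt Y)$ such that $A_{k+D}'\subset A_k$ whenever $k_0\le k\le T-D$.

Along each residue class modulo $D$, the numbers $\log(\operatorname{vol}A_k'/\operatorname{vol}A_k)$ thus add up to at most $CJ$. Each irregular index contributes more than $\log2$. It follows that there are at most $CJ^3(J^4+\sqrt Y)$ irregular indices.

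*Step 4: summation.* Use (5.7) at regular indices and (5.4) with $p=p_k$ at the others. A change of comparison point costs

$$V_{k+1}(p_{k+1})-V_{k+1}(p_k)\le C\sqrt Y\,\|p_{k+1}-p_k\|.$$

Since $V_{k_0}(p_{k_0})\le C$, (5.8) and the count of Step 3 give, for $k_0\le i\le T$,

$$V_{i+1}(p_i)+\frac18\sum_{k=k_0}^i\zeta_k^2\le CJ^3(J^4+\sqrt Y).$$

Moreover $V_{i+1}(\hat\lambda)\le2V_{i+1}(p_i)+C$, and the indices before $k_0$ contribute a constant. Therefore

$$Y+\sum_{k\le T}\zeta_k^2\le CJ^3(J^4+\sqrt Y)\le CJ^7+Y/2,$$

and the proposition follows. ∎

**THEOREM 5.6.** *Let Assumptions 2.1 and 5.1 hold, and let Algorithm P use the dyadic rule with arbitrary $\sigma_1,\Theta_1>0$. Then $\{x_k\}$ converges to a solution $\bar x$ of (1.1), and there is a constant $C$ such that*

$$\|x_{k+1}-\bar x\|\le\left(\frac{C\log^3k}{k^{1/12}}\right)^k\quad\text{for all }k\ge2.$$

*As $\varepsilon\to0$, the accuracy $\varepsilon$ is reached with $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations of first derivatives.*

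*Proof.* Convergence is given by Theorem 3.3. Consider the block $I_j=\{k:j(k)=j\}$, on which $\Theta_k=j^4\Theta_1$. Proposition 5.5 with $T=2^j-1$ and Lemma 2.2 give, for $k\in I_j$,

$$\|\lambda_k\|+\|\lambda_k'\|+\|H_k\|\le Cj^{7/2},\qquad\sum_{k\in I_j}\zeta_k\le Cj^{7/2}2^{j/2}.$$

For all large $j$ we thus have $\|H_k\|\le\Theta_k$ on $I_j$. Lemma 4.1 applies with $L\le Cj^4$ and yields

$$\sum_{k\in I_j}e_k^2\le Cj^{12}2^{j/2}.$$

After enlarging $C$, this holds for all $j$. Summing over the blocks and using Proposition 5.5 again, we get $\bar b_k\le Cj(k)^{12}/\sqrt k$. In particular $\bar b_k$ is bounded, so $\bar b_k^{1/2}\le C\bar b_k^{1/3}$. Inequality (3.6) now gives

$$r_{k+1}\le\big(Cj(k)^5k^{-1/6}\big)^{k/2}.$$

By (3.7) and Proposition 5.5, $\|x_{k+1}-\bar x\|\le Cj(k)^{7/2}r_{k+1}$, which proves the rate. Finally, (5.5) shows that the first $k$ iterations use at most $3k+O(\log k)$ evaluations. ∎

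## 6. Discussion.

We close with the role of the assumptions and the limits of the results.

*The need for a growth condition.* A resisting oracle argument in the manner of [15] shows that Assumption 5.1(ii) cannot be deleted from Theorem 5.6. This is so even if, as in [3], one constraint is strongly concave. Take $n=m=1$ and $c(x)=4-x^2$.

**PROPOSITION 6.1.** *Consider a deterministic method that chooses $x_{k+1}$ from the values and derivatives of $f$ at $x_1,\dots,x_k$. There is a convex function $f\in C^3(\mathbb R)$, with a unique minimizer $\hat x\in[-1,1]$, on which $|x_k-\hat x|\ge4^{-k}$ for all $k\ge1$.*

*Proof.* Put $\epsilon=4^{-3}$. Choose a convex function $\phi$, infinitely differentiable except at $\frac12$, that equals $|x|$ for $|x|\ge1$ and a constant plus $\epsilon|x-\frac12|$ on $[\frac18,\frac78]$. It is obtained by interpolating $\phi'$ monotonically, with integrals $-\frac1{16}$ on $[-1,\frac18]$ and $\frac1{16}$ on $[\frac78,1]$.

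Start with $f_0=|x|$ and $a_0=0$. Suppose that $f_k$ is convex and equals a constant plus $\epsilon^k|x-a_k|$ near $I_k=[a_k-4^{-k},a_k+4^{-k}]$. Once $x_{k+1}$ is known, define $f_{k+1}$ by replacing $|x-a_k|$ on $I_k$ with $4^{-k}\phi(\pm4^k(x-a_k))$. Choose the sign so that $a_{k+1}=a_k\pm4^{-k}/2$ satisfies $(a_{k+1}-a_k)(x_{k+1}-a_k)\le0$. Then $\operatorname{dist}(x_{k+1},I_{k+1})\ge4^{-k-1}$. Answer the query with $f_{k+1}$. Later changes take place in $I_{k+1}$ and do not affect this answer.

The limit $f$ is convex, and its only minimizer is the point $\hat x$ common to the $I_k$. It is smooth away from $\hat x$. On $I_k\setminus I_{k+1}$, its derivative of order $i$ is $O(\epsilon^k4^{k(i-1)})$, which tends to zero for $1\le i\le3$. Hence $f\in C^3$. ∎

*Feasible points.* Algorithm P evaluates $f$ and $c$ outside the feasible set. If the point $x^\circ$ is known, formula (5.2) turns $x_k$ into a feasible point without any derivative. Since $\operatorname{dist}(c(x_k),\mathcal K)\le C\|x_k-\bar x\|$, these feasible points and their objective values converge at the rate of Theorem 5.6. We do not know whether this rate can be kept when derivatives are evaluated at feasible points only.

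*The form of the rate.* Our bounds are r-superlinear, and we do not claim that the ratio of successive errors tends to zero. We have no reason to think that the exponent $1/12$ is optimal. The constant in Theorem 5.6 depends on $m$ through Lemma 5.4, and it may be very large because the dyadic rule adjusts its parameters slowly. A rule driven by the observed step lengths might do much better.

*The unmodified update.* The shift and the clipping in (2.4) keep $\Psi$ bounded. This is what allows Lemma 4.1 to accept singular Hessians whose variations are not summable. Whether the plain BFGS formula attains a comparable rate remains open.
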